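# Posterior inference on actions and risks by empirical likelihood: sharp consistency theorems without uniform convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao and Jiang (2011) showed that the empirical likelihood (EL) posterior of a classification rule and its risk concentrates near the true risk curve, provided that the empirical risk converges uniformly over the rules. We remove this assumption and obtain sharp rates. For an arbitrary measurable class of rules, the posterior mass farther than $\epsilon$ from the curve is almost surely at most $(1-\epsilon^2)^ne^{o(n)}$, and this bound is attained. Under a Lipschitz prior density for the risk, the joint posterior has a normal mixture approximation with the optimal error $O(n^{-1/2})$, whatever the complexity of the class. For unbounded losses with $d$ components, the approximation remains valid under second moments. With $p<2$ moments we find the exact worst-case contraction rate. Consistency is then guaranteed if and only if $p\ge1+(\sqrt{d^2+8d}-d)/4$, which means $3/2$ moments for a single risk. Below this threshold it can fail even under uniform convergence.

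Key words: Bayesian empirical likelihood, classification, partial identification, posterior contraction, Bernstein–von Mises theorem, heavy tails

## 1 Introduction

A classification rule $C(X,\theta)\in\{0,1\}$ predicts a label $Y$ from covariates $X$. Writing $W=(Y,X)$, the action $\theta$ incurs the loss $\rho(W,\theta)=|Y-C(X,\theta)|$ and has risk $R(\theta)=E\rho(W,\theta)$. Liao and Jiang (2011) proposed to learn about actions and risks together, by combining a prior $\pi$ on pairs $(\theta,r)$ with the empirical likelihood of the moment condition

$$E\rho(W,\theta)=r.\tag{1.1}$$

Their main result (their Theorem 3.2) concerns the 0–1 loss. With $\hat R$ the empirical risk and $\eta=\min\{R,1-R,r,1-r\}$, it assumes:

(i) for some $\tau>0$ and every $\delta>0$, $\pi(|R(\theta)-r|\le\delta,\ \eta\ge\tau)>0$;

(ii) $\sup_\theta|\hat R(\theta)-R(\theta)|\to0$ in probability.

It concludes that the posterior probability of $\{|r-R(\theta)|>\epsilon\}$ tends to zero in probability. Condition (ii) excludes classes that are rich enough to fit arbitrary labels. We strengthen the theorem in three respects.

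A. *No restriction on the class.* For bounded losses, condition (ii) can be deleted and (i) weakened. Convergence is almost sure, and we find its best possible exponent (Theorems 3.2 and 5.1).

B. *The shape of the posterior.* We approximate the joint posterior in total variation, which yields the exact contraction rate $n^{-1/2}$. For bounded scalar losses the error bound holds at every sample size and involves no measure of complexity (Theorem 3.3). For general losses second moments suffice for convergence (Theorem 4.1).

C. *Exact moment requirements.* Liao and Jiang suggest that their results extend to general loss functions. We determine how far this is true. For priors with a density in $r$, we find the contraction rate under $p<2$ moments and the smallest $p$ that guarantees consistency. For arbitrary priors with mass $\delta^\kappa$ within distance $\delta$ of the curve, the threshold is $1+\kappa/2$ (Theorems 4.2, 4.3 and 5.2).

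Section 2 defines the posterior and reviews related work. Sections 3 and 4 treat bounded and unbounded losses. Section 5 gives the examples that establish sharpness, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Empirical Likelihood Posterior Distribution

### 2.1 Construction of the EL-posterior

Let $D=(W_1,\dots,W_n)$ be the first $n$ terms of an i.i.d. sequence, and let $\Theta$ be any measurable space. The loss $\rho(w,\theta)\in\mathbb R^d$ is jointly measurable, and integrable for each $\theta$. Taking $d>1$ allows several risks to be studied at once. With $|\cdot|$ the Euclidean norm and $\rho_i=\rho(W_i,\theta)$, put

$$\Delta=|r-R(\theta)|,\qquad \hat R=\frac1n\sum_i\rho_i,\qquad \hat\Sigma=\frac1n\sum_i(\rho_i-\hat R)(\rho_i-\hat R)^T.$$

Let $m_p(\theta)=(E|\rho(W,\theta)-R(\theta)|^p)^{1/p}$. When $m_2(\theta)<\infty$, let $\Sigma(\theta)$ be the covariance matrix of the loss and $\lambda(\theta)$ its smallest eigenvalue. We often suppress the argument $\theta$.

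The EL ratio (Owen 1990) is

$$L_n(\theta,r)=\sup\Big\{\prod_{i=1}^n nq_i:\ q_i\ge0,\ \sum_iq_i=1,\ \sum_iq_i\rho_i=r\Big\}\in[0,1],\tag{2.1}$$

with $\sup\emptyset=0$. For a prior probability $\pi$ on $\Theta\times\mathbb R^d$, the EL-posterior is

$$P_{EL}(d\theta,dr|D)=S_n^{-1}L_n(\theta,r)\,\pi(d\theta,dr),\qquad S_n=\int L_n\,d\pi .$$

If $S_n=0$ we take it to be the prior. For the 0–1 loss, $0<\hat R<1$ and $r\in[0,1]$, Theorem 3.1 of Liao and Jiang (2011) gives

$$L_n=(r/\hat R)^{n\hat R}\{(1-r)/(1-\hat R)\}^{n(1-\hat R)}.\tag{2.2}$$

Two details of that paper need a comment. Its formula (3.2) differs from the definition (2.1) when $\hat R\in\{0,1\}$, and we follow the definition. Its condition (i) is printed for all $\tau\in(0,1)$. Since $\eta\le1/2$, we have read it as "for some $\tau$", which is what its proof uses.

A prior concentrated on $r=0$ turns (1.1) into a general moment equality model, and a prior concentrated on $r\ge0$ turns it into a moment inequality model. Theorems 3.2 and 4.3 allow such priors.

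### 2.2 Relation to earlier work

#### 2.2.1 Uniform convergence and the prior

We follow Schwartz (1965) in bounding the numerator and denominator of the posterior separately. The idea of replacing a supremum over $\theta$ by an integral against the prior comes from PAC-Bayesian theory (McAllester 1999, Seeger 2002) and from work on tempered posteriors (Walker and Hjort 2001, Zhang 2006). For the 0–1 loss, that idea and (2.2) are enough to remove (ii). Our contribution lies in the sharp exponent, the approximation of the posterior, and the treatment of losses for which the EL has no closed form.

#### 2.2.2 Partial identification

For point-identified parameters, normal approximations to EL and related posteriors are given by Chernozhukov and Hong (2003), Zhong and Ghosh (2016), Chib, Shin and Simoni (2018) and Sueishi (2024).

Under partial identification, Liao and Jiang (2010) prove consistency for a limited information likelihood, and Jiang (2017) derives total variation limits of moment-based quasi-posteriors. Chen, Christensen and Tamer (2018) obtain the limiting posterior law of a quasi-likelihood ratio, with EL criteria allowed, from conditions that include posterior contraction and a uniform quadratic expansion. Chernozhukov, Hansen, Kong and Wang (2026) study GMM quasi-posteriors with a prior on the value of the moments, as in (1.1).

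It is familiar from this literature that the prior persists along the identified set. Our limit theorems differ in requiring no topology on $\Theta$, no uniform law of large numbers and no uniform expansion.

#### 2.2.3 Unbounded losses

When the loss is unbounded, the EL can move its mean a long way by reweighting a single observation. We control this by a two-sided inequality valid for every sample. It is of the kind associated with self-concordant functions, which Owen (2013) brought into EL. A scalar version of its lower half appears in Gupta, Sethi and Agrawal (2026). We are not aware of earlier versions of the rates and moment thresholds that we derive from it.

## 3 Main Results

We begin with two bounds that take the place of the explicit formula (2.2).

**Theorem 3.1.** *Fix $(\theta,r)$.*

*(a) Suppose that $\hat\Sigma$ is nonsingular, and put*

$$t=\sqrt n\,\hat\Sigma^{-1/2}(r-\hat R),\qquad h=n^{-1/2}\max_i|\hat\Sigma^{-1/2}(\rho_i-\hat R)|.$$

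*Then $h\le1$ and*

$$\frac{|t|^2}{2(1+h|t|)}\le-\log L_n\le\frac{|t|^2}{2(1-h|t|)},$$

*where the upper bound requires $h|t|<1$. If $\hat\Sigma$ is singular, then $L_n(\theta,\cdot)=0$ Lebesgue almost everywhere.*

*(b) If the range of $\rho(\cdot,\theta)$ has diameter at most one, then $EL_n\le(1-\Delta^2)_+^n$.*

The next theorem contains the consistency theorem of Liao and Jiang.

**Theorem 3.2.** *Suppose that the range of each $\rho(\cdot,\theta)$ has diameter at most one, and that*

$$\pi\big(\Delta<\delta\lambda(\theta)\big)>0\quad\text{for every }\delta>0.\tag{3.1}$$

*Then almost surely, for all $\epsilon\in(0,1)$,*

$$\limsup_{n\to\infty}\frac1n\log P_{EL}(\Delta>\epsilon|D)\le\log(1-\epsilon^2).$$

For the 0–1 loss, $\eta\ge\tau$ implies $\lambda=R(1-R)\ge\tau/2$, so (i) implies (3.1). Consistency is impossible unless $\pi(\Delta\le\delta)>0$ for every $\delta>0$. For the 0–1 loss and a prior that keeps $r$ away from 0 and 1, this requirement is equivalent to (3.1), which is then necessary and sufficient.

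We next describe the shape of the posterior. Suppose that $\pi(d\theta,dr)=\pi(d\theta)\pi(r|\theta)\,dr$, with a jointly measurable density. Define

$$w(\theta)=\pi(R(\theta)|\theta)\sqrt{\det\Sigma(\theta)},\qquad \bar w=\int w\,d\pi .$$

When $0<\bar w<\infty$, let $Q_n$ be the law under which

$$\theta\sim\mu(d\theta)=\bar w^{-1}w(\theta)\pi(d\theta),\qquad r|\theta\sim N\big(\hat R(\theta),\Sigma(\theta)/n\big).$$

Write $\|\cdot\|_{TV}$ for the supremum distance over events.

**Theorem 3.3.** *Suppose that the loss takes values in $[0,1]$, that each $\pi(\cdot|\theta)$ is a $K$-Lipschitz density on $[0,1]$, and that $\bar w>0$. There is an absolute constant $C$ such that, for every $n$,*

$$E\,\|P_{EL}(\cdot|D)-Q_n\|_{TV}\le\frac{C(1+K)}{\bar w\sqrt n}.\tag{3.2}$$

*Consequently, for every $M>0$,*

$$E\,P_{EL}(\sqrt n\,\Delta>M|D)\le2e^{-M^2}+\frac{C(1+K)}{\bar w\sqrt n}.$$

Because $C$ is absolute, the class, the prior and the data distribution may all change with $n$. For the 0–1 loss with a uniform prior on $r$, we have $K=0$, and $\bar w$ is the prior mean of $\sqrt{R(1-R)}$. The dimension of $\theta$ does not enter.

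Corollary 3.1 of Liao and Jiang controls the risk of actions drawn given $r\le r_0$, when that event has posterior probability bounded away from zero. We can allow a data-dependent level with exponentially small posterior probability.

**Corollary 3.1.** *Under the conditions of Theorem 3.2 with $d=1$, the following holds almost surely. If $\epsilon\in(0,1)$ and the levels $r_n$ satisfy $P_{EL}(r\le r_n|D)\ge e^{-n\epsilon^2}$ for large $n$, then*

$$P_{EL}(R(\theta)>r_n+\epsilon\,|\,r\le r_n,D)\to0$$

*exponentially fast.*

*Proof.* The probability is at most $e^{n\epsilon^2}P_{EL}(\Delta>\epsilon|D)$, and $\epsilon^2+\log(1-\epsilon^2)<0$. Q.E.D.

## 4 More General Risk Functions

The loss may now be unbounded. We first consider priors with a density.

**Condition 4.1.** The prior has the form $\pi(d\theta)\pi(r|\theta)\,dr$. For each $\theta$, the density $\pi(\cdot|\theta)$ is continuous at $R(\theta)$ and bounded by $A(\theta)<\infty$, where $A$ is measurable.

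**Theorem 4.1.** *Assume Condition 4.1, $m_2(\theta)<\infty$ for each $\theta$, $\int A\sqrt{\det\Sigma}\,d\pi<\infty$ and $\bar w>0$. Then $\|P_{EL}(\cdot|D)-Q_n\|_{TV}\to0$ almost surely.*

If $\pi(R(\theta)|\theta)/A(\theta)$ is bounded away from zero, the integrability assumption says only that $\bar w<\infty$, which is needed to define $Q_n$.

**Corollary 4.1.** *Assume the conditions of Theorem 4.1.*

*(a) The posterior law of $\sqrt n\,\Sigma(\theta)^{-1/2}(r-R(\theta))$, averaged over the data, converges weakly to $N(0,2I_d)$.*

*(b) If $d=1$, $\mu(R<r_0)>0$ and $\mu(R=r_0)=0$, then $P_{EL}(\theta\in\cdot\,|r\le r_0,D)$ converges to $\mu(\cdot\,|R<r_0)$ in total variation, almost surely.*

*Proof.* By Theorem 4.1 we may replace the posterior by $Q_n$. Under $Q_n$, the action is independent of the data and $\Sigma(\theta)$ is nonsingular. The vector in (a) is $\sqrt n\,\Sigma^{-1/2}(\hat R-R)$ plus an independent standard normal vector, so the central limit theorem applies for each $\theta$.

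For (b), the strong law and Fubini's theorem show that almost surely $Q_n(r\le r_0|\theta)\to I(R(\theta)<r_0)$ for $\mu$-almost every $\theta$. Dominated convergence completes both parts. Q.E.D.

Part (a) shows that the rate $n^{-1/2}$ is exact. Part (b) gives risk control with no slack $\epsilon$.

The factor $\sqrt{\det\Sigma}$ in $\mu$ favors actions with variable losses, and with infinite variances this preference can slow or prevent convergence. For $1<p<2$ define

$$\gamma=\frac{p-1}{p}-\frac{d(2-p)}{2p(p-1)}.$$

The first term is the usual rate exponent of a sample mean under $p$ moments.

**Theorem 4.2.** *Let $1<p<2$. Assume Condition 4.1 and $\int A\,m_p^{d+p-1}d\pi<\infty$. Suppose that, on a set of actions of positive prior probability, $\pi(R(\theta)|\theta)>0$ and the law of $\rho(W,\theta)$ is not concentrated on an affine hyperplane. Then for every $\epsilon>0$,*

$$P_{EL}(\Delta>\epsilon n^{-\gamma}|D)\to0\quad\text{in probability}.$$

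*In particular the posterior is consistent if $\gamma\ge0$, that is, if*

$$p\ge p_d=1+\tfrac14\big(\sqrt{d^2+8d}-d\big).$$

For one risk, $p_1=3/2$ and $\gamma=(2p-3)/(2p-2)$. For two risks, $p_2=(1+\sqrt5)/2$.

The last theorem of this section needs no prior density.

**Theorem 4.3.** *Let $\Theta_0$ be a measurable set of actions on which $\lambda$ is bounded away from zero and the variables $|\rho(W,\theta)-R(\theta)|^2$ are uniformly integrable. Suppose that for some $c,\kappa>0$ and all small $\delta$,*

$$\pi(\theta\in\Theta_0,\ \Delta\le\delta)\ge c\,\delta^\kappa.\tag{4.1}$$

*If $\sup_{\theta\in\Theta}m_p(\theta)<\infty$ for $p=1+\kappa/2$, then $P_{EL}(\Delta>\epsilon|D)\to0$ in probability for every $\epsilon>0$.*

## 5 Examples Showing Sharpness

### 5.1 Classification

Let $X=(X',X'')$ be uniform on $[0,1)^2$, and let $Y=0$. For $\theta=(a,k,s_1,\dots,s_{2^k})$ define

$$C(X,\theta)=I\{(X''+s_j)\bmod1<a\}\quad\text{when }X'\in[(j-1)2^{-k},j2^{-k}).$$

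Under the prior, $k\ge1$ has probability $1/\{k(k+1)\}$. Given $k$, the variables $a,r,s_1,\dots,s_{2^k}$ are independent and uniform on $[0,1]$. Then $R(\theta)=a$, and Theorems 3.2 and 3.3 apply. The rules with $a=1/2$ can produce any pattern of errors on the sample, so (ii) fails.

**Theorem 5.1.** *In this example, for each $\epsilon\in(0,1)$, $n^{-1}\log P_{EL}(\Delta>\epsilon|D)\to\log(1-\epsilon^2)$ almost surely.*

The order $n^{-1/2}$ in (3.2) is also optimal. Take two equally likely rules with risks $1/2$ and $1/4$, and a uniform prior on $r$. Write $\sigma_j$ and $\hat\sigma_j$ for the true and sample standard deviations of their losses. By (2.2) and Stirling's formula, the posterior odds of the second rule are $(\hat\sigma_2/\hat\sigma_1)\{1+O_P(1/n)\}$. Its odds under $Q_n$ are $\sigma_2/\sigma_1$. Here $\hat\sigma_1-\sigma_1=O_P(1/n)$, while $\sqrt n(\hat\sigma_2-\sigma_2)$ has a nondegenerate normal limit. Hence $\liminf\sqrt n\,E\|P_{EL}-Q_n\|_{TV}>0$.

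### 5.2 Unbounded classes of losses

**Theorem 5.2.** *(a) Let $d\ge1$ and $1<p<2$, and let $\epsilon_n\in(0,1]$ satisfy $\epsilon_n=o(n^{-\gamma})$. There is a countable class with*

$$\sup_\theta m_p(\theta)<\infty,\qquad \sup_\theta|\hat R-R|\to0\ \text{almost surely},\tag{5.1}$$

*and a prior under which $r$ is uniform on $[0,1]^d$ and independent of $\theta$, such that the conditions of Theorem 4.2 hold and $P_{EL}(\Delta>\epsilon_n|D)\to1$ in probability along a subsequence.*

*(b) Let $\kappa>0$ and $1<p<1+\kappa/2$. There is an example with $d=1$ that satisfies (5.1), and (4.1) with $\Theta_0$ as in Theorem 4.3, in which $P_{EL}(\Delta>1|D)\to1$ in probability along a subsequence.*

*(c) Consider a single action whose loss is nonnegative, integrable and not essentially bounded. There is a prior for $r$ that charges every neighborhood of $R$, such that $P_{EL}(r=R+1|D)\to1$ in probability.*

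By (a), the rate of Theorem 4.2 cannot be improved by any factor tending to zero. If $p<p_d$ we may take $\epsilon_n=1$, so consistency fails. For $d=1$ this happens although both (i) and (ii) hold. Part (b) shows that the threshold in Theorem 4.3 is exact. Part (c) shows that a support condition such as (3.1) is insufficient for every unbounded nonnegative loss, however light its tail.

## 6 Conclusion

Consistency of the EL-posterior can be established from the prior and the tails of the loss, with no restriction on the complexity of the actions. Bounded losses need only a support condition. For priors with a density, second moments give a normal mixture limit and the rate $n^{-1/2}$. With fewer moments the worst-case rate is $n^{-\gamma}$, and the guarantee of consistency ends exactly at $p_d$. These results concern independent observations and a fixed number of risks.

## A Appendix

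Throughout, $Z_i=\rho_i-R(\theta)$, $Z=Z_1$, $H=\max_i|\rho_i-\hat R|$, and $\hat\lambda$ is the smallest eigenvalue of $\hat\Sigma$. We also use

$$T_n=\Big|\sum_iZ_i\Big|+\Big(\sum_i|Z_i|^2\Big)^{1/2},\qquad G(t)=\exp\Big\{-\frac{|t|^2}{2(1+|t|)}\Big\}.$$

The function $G$ decays exponentially. Constants $C$ depend at most on $d$ and $p$ unless indicated. By Fubini's theorem, a statement that holds almost surely for each parameter value holds, almost surely, for $\pi$-almost every parameter value.

### A.1 Proof of Theorem 3.1

(a) If $\hat\Sigma$ is singular, the convex hull of the $\rho_i$ has Lebesgue measure zero. Otherwise put $u_i=n^{-1/2}\hat\Sigma^{-1/2}(\rho_i-\hat R)$. Then $\sum u_i=0$ and $\sum u_iu_i^T=I_d$, so $h\le1$. Write $nq_i=1+a_i$ and $\psi(a)=a-\log(1+a)$. Then

$$-\log L_n=\inf\Big\{\sum\psi(a_i):\ a_i>-1,\ \sum a_i=0,\ \sum a_iu_i=t\Big\}.$$

The power series of $\psi$ gives $\psi(a)\le a^2/\{2(1-|a|)\}$ for $|a|<1$. If $h|t|<1$, the choice $a_i=t^Tu_i$ is feasible and proves the upper bound.

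For the lower bound, let $b_i=t^Tu_i/(1+h|t|)$, so that $1-|b_i|\ge1/(1+h|t|)$. The inequality $\log x\le x-1$ at $x=(1+a_i)(1-b_i)$ gives $\psi(a_i)\ge a_ib_i-\psi(-b_i)$. Every feasible $(a_i)$ therefore satisfies

$$\sum\psi(a_i)\ge\frac{|t|^2}{1+h|t|}-\frac{1+h|t|}{2}\sum b_i^2=\frac{|t|^2}{2(1+h|t|)}.$$

(b) Assume $\Delta>0$. Project the loss on the unit vector $(R-r)/\Delta$ and translate it, to obtain variables $z_i\in[0,1]$ with mean $m$. Weights that are feasible in (2.1) satisfy $\sum q_iz_i=m-\Delta$. If $\Delta>m$, or if $\Delta=m=1$, there are almost surely no such weights.

In the remaining case $\Delta<1$, and $f(z)=1-\Delta+2\Delta z$ is positive on $[0,1]$. The arithmetic–geometric mean inequality, applied to the numbers $nq_if(z_i)$, gives

$$L_n\le\prod_i\frac{f(m-\Delta)}{f(z_i)}.\tag{A.1}$$

By convexity,

$$E\frac1{f(z_1)}\le\frac{1-m}{1-\Delta}+\frac m{1+\Delta}=\frac{1+\Delta-2m\Delta}{1-\Delta^2}.$$

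The numbers $f(m-\Delta)$ and $1+\Delta-2m\Delta$ have sum $2(1-\Delta^2)$, so their product is at most $(1-\Delta^2)^2$. Each of the independent factors in (A.1) thus has mean at most $1-\Delta^2$. Q.E.D.

**Lemma A.1.** *If $\hat\Sigma$ is nonsingular, then:*

*(a) $L_n\le G(t)$, and $\int(1+|t|)L_n\,dr\le Cn^{-d/2}\sqrt{\det\hat\Sigma}$.*

*(b) $L_n\ge e^{-|t|^2}$ if $h|t|\le1/2$. In particular, $L_n\ge\exp(-n|r-\hat R|^2/\hat\lambda)$ if $2H|r-\hat R|\le\hat\lambda$.*

*(c) $\int|L_n-e^{-|t|^2/2}|\,dt\le Ch$.*

*Proof.* For (a), use $h\le1$ and $dr=n^{-d/2}\sqrt{\det\hat\Sigma}\,dt$. For (b), use the upper bound in Theorem 3.1(a), with $|t|^2\le n|r-\hat R|^2/\hat\lambda$ and $h|t|\le H|r-\hat R|/\hat\lambda$.

In (c), both functions lie between 0 and $G(t)$. If $h|t|\le1/2$, their logarithms differ by at most $h|t|^3$, so they differ by at most $h|t|^3G(t)$. Otherwise they differ by at most $G(t)\le2h|t|G(t)$. Q.E.D.

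### A.2 Proof of Theorem 3.2

By Theorem 3.1(b), $\int_{\Delta\ge1}L_n\,d\pi=0$ almost surely, and $\int_{\Delta<1}(1-\Delta^2)^{-n}L_n\,d\pi$ has mean at most one. Markov's inequality and the Borel–Cantelli lemma show that almost surely, for all large $n$ and all $\epsilon\in(0,1)$,

$$\int_{\Delta>\epsilon}L_n\,d\pi\le n^2(1-\epsilon^2)^n.$$

For the denominator, fix $\delta\in(0,1/2)$ and a pair $(\theta,r)$ with $\Delta<\delta\lambda$. We have $H\le1$ and $\lambda\le1$. Almost surely, $|r-\hat R|\to\Delta$ and $\hat\lambda\to\lambda>0$. Lemma A.1(b) then gives $L_n\ge e^{-n\delta^2}$ for large $n$. By Fubini's theorem and Fatou's lemma,

$$\liminf_n e^{n\delta^2}S_n\ge\pi(\Delta<\delta\lambda)>0\quad\text{almost surely}.$$

Letting $\delta\downarrow0$ along a sequence gives $n^{-1}\log S_n\to0$. Q.E.D.

### A.3 Proof of Theorem 3.3

We start with a bound valid in any dimension. Put $c_d=\int e^{-|t|^2/2}dt$ and

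$$f_n=c_d^{-1}n^{d/2}L_n\,\pi(r|\theta).$$

Let $g_n$ be $w(\theta)$ times the $N(\hat R,\Sigma/n)$ density, with $g_n=0$ if $w(\theta)=0$. Put $J_n(\theta)=\int|f_n-g_n|\,dr$.

With respect to $\pi(d\theta)\,dr$, the posterior and $Q_n$ have densities $f_n/\|f_n\|_1$ and $g_n/\bar w$. Since $|\,\|f_n\|_1-\bar w|\le\|f_n-g_n\|_1$, their $L^1$ distance is at most $2\|f_n-g_n\|_1/\bar w$. Hence

$$\|P_{EL}(\cdot|D)-Q_n\|_{TV}\le\bar w^{-1}\int J_n\,d\pi.\tag{A.2}$$

This also holds if $S_n=0$, because the right side is then one.

Now let $d=1$, $\sigma^2=\Sigma$ and $\hat\sigma^2=\hat\Sigma$. Put $e_s(r)=\exp\{-n(r-\hat R)^2/(2s^2)\}$, with $e_0=0$. Monotonicity in $s$ gives $\sqrt n\int|e_{\hat\sigma}-e_\sigma|\,dr=c_1|\hat\sigma-\sigma|$. The prior density is at most $1+K$, and $L_n$ vanishes for $r\notin[0,1]$. Therefore

$$c_1J_n\le K\sqrt n\int\Delta L_n\,dr+(1+K)\sqrt n\int|L_n-e_{\hat\sigma}|\,dr+c_1(1+K)|\hat\sigma-\sigma|.$$

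The first two terms vanish if $\hat\sigma=0$. Otherwise $\Delta\le|\hat R-R|+|t|/\sqrt n$, so by Lemma A.1(a) the first is at most $CK(|\hat R-R|+n^{-1/2})$. Its mean is at most $CK/\sqrt n$. By Lemma A.1(c), the second is at most $C(1+K)\hat\sigma h\le C(1+K)/\sqrt n$.

For the third term, write

$$\hat\sigma^2-\sigma^2=\frac1n\sum(Z_i^2-\sigma^2)-(\hat R-R)^2.$$

Since $EZ^4\le\sigma^2$, we get $E|\hat\sigma^2-\sigma^2|\le2\sigma/\sqrt n$, and so $E|\hat\sigma-\sigma|\le2/\sqrt n$. (If $\sigma=0$, then $\hat\sigma=0$ almost surely.) Thus $EJ_n(\theta)\le C(1+K)/\sqrt n$ for every $\theta$, and (A.2) proves (3.2).

Finally, under $Q_n$ averaged over the data, and given $\theta$, the difference $r-R$ is the sum of $\hat R-R$ and an independent $N(0,\sigma^2/n)$ variable. By Hoeffding's lemma and $\sigma^2\le1/4$, its moment generating function at $s$ is at most $e^{s^2/(4n)}$. Chernoff's bound gives $EQ_n(\sqrt n\Delta>M)\le2e^{-M^2}$. Q.E.D.

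### A.4 Proof of Theorem 4.1

By (A.2) it suffices to prove $\int J_n\,d\pi\to0$ almost surely. Fix $\theta$. If $\Sigma$ is singular, so is $\hat\Sigma$, and $J_n=0$ almost surely.

Otherwise, almost surely $\hat R\to R$, $\hat\Sigma\to\Sigma$ and $\max_{i\le n}|Z_i|=o(\sqrt n)$. The last statement follows from $E|Z|^2<\infty$ and the Borel–Cantelli lemma, and it gives $h\to0$. With $r_t=\hat R+\hat\Sigma^{1/2}t/\sqrt n$,

$$J_n=\frac{\sqrt{\det\hat\Sigma}}{c_d}\int\Big|L_n(\theta,r_t)\pi(r_t|\theta)-\pi(R|\theta)e^{-|\Sigma^{-1/2}\hat\Sigma^{1/2}t|^2/2}\Big|\,dt.$$

The integrand tends to zero by Theorem 3.1(a) and Condition 4.1. For large $n$ it is at most $A\{G(t)+e^{-|t|^2/4}\}$. Hence $J_n(\theta)\to0$ almost surely.

It remains to dominate $J_n$ as a function of $\theta$. By Lemma A.1(a),

$$J_n\le CA\big(\sqrt{\det\hat\Sigma}+\sqrt{\det\Sigma}\big).$$

Since $n\hat\Sigma\le\sum Z_iZ_i^T$ in the semidefinite order, the Cauchy–Binet formula gives

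$$\det(n\hat\Sigma)\le\sum_{i_1<\dots<i_d}\det(Z_{i_1},\dots,Z_{i_d})^2.\tag{A.3}$$

For $n\ge d$, let $V_n$ be the right side divided by $n(n-1)\cdots(n-d+1)$. Then $\det\hat\Sigma\le V_n$, while $\det\hat\Sigma=0$ for $n<d$. Expanding the determinant gives $E\det(Z_1,\dots,Z_d)^2=d!\det\Sigma$. So $V_n$ is a nonnegative U-statistic with mean $\det\Sigma$.

An integrable U-statistic is a reverse martingale (Serfling 1980, Chapter 5). Doob's inequality therefore gives $P(\sup_nV_n>x)\le\det\Sigma/x$, and integration gives $E\sup_n\sqrt{V_n}\le2\sqrt{\det\Sigma}$. It follows that

$$E\int\sup_nJ_n\,d\pi\le C\int A\sqrt{\det\Sigma}\,d\pi<\infty.$$

Dominated convergence thus applies for almost every data sequence. Q.E.D.

### A.5 Proof of Theorem 4.2

**Lemma A.2.** *If $1<p<2$ and $m_p(\theta)<\infty$, then $\tau_n(\theta)=n^{-1/p}\|T_n\|_p$ satisfies $\tau_n\le3m_p$ and $\tau_n\to0$.*

*Proof.* This is essentially the theorem of Pyke and Root (1968). Symmetrization and Jensen's inequality give $\|\sum Z_i\|_p\le2\|(\sum|Z_i|^2)^{1/2}\|_p$. Also $(\sum|Z_i|^2)^{p/2}\le\sum|Z_i|^p$. These prove the first claim.

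For the second, split $Z$ into a bounded centered part and a centered part of $L^p$ norm at most $\delta$. The functional $T_n$ is subadditive, and the bounded part contributes $O(\sqrt n)$ to $\|T_n\|_p$. Hence $\limsup\tau_n\le3\delta$. Q.E.D.

*The numerator.* When $\hat\Sigma$ is nonsingular, $\Delta\le(1+|t|)T_n/n$. By Lemma A.1(a),

$$n^{d/2}\int\Delta^{p-1}L_n\,dr\le C\sqrt{\det\hat\Sigma}\,(T_n/n)^{p-1},$$

and this is trivially true when $\hat\Sigma$ is singular. By (A.3), Hadamard's inequality and $p/2<1$,

$$E\{\det(n\hat\Sigma)\}^{p/2}\le\sum_{i_1<\dots<i_d}E\prod_{l=1}^d|Z_{i_l}|^p\le n^dm_p^{dp}.$$

Hölder's inequality with exponents $p$ and $p/(p-1)$ now yields

$$n^{d/2}E\int\Delta^{p-1}L_n\,dr\le Cn^{d/p-d/2-(p-1)^2/p}\,m_p^d\tau_n^{p-1}=Cn^{-\gamma(p-1)}m_p^d\tau_n^{p-1}.$$

Multiply by $A(\theta)$ and integrate over $\theta$. Lemma A.2 and dominated convergence give

$$E\int\Delta^{p-1}L_n\,d\pi=o\big(n^{-d/2-\gamma(p-1)}\big).\tag{A.4}$$

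*The denominator.* Fix $\theta$ in the set of positive prior probability specified in the theorem. For large $b$, the law of the loss given $|\rho|\le b$ has a nonsingular covariance matrix. For every vector $v$,

$$n\,v^T\hat\Sigma v=\min_x\sum_i(v^T\rho_i-x)^2\ge\min_x\sum_{i:|\rho_i|\le b}(v^T\rho_i-x)^2.$$

The strong law therefore gives $\liminf\hat\lambda>0$ almost surely.

As $h\le1$, Lemma A.1(b) gives $L_n\ge e^{-1/4}$ for $|t|\le1/2$. For some $c>0$ and all large $n$, this region contains the ball $|r-\hat R|\le c/\sqrt n$. The ball shrinks to $R$, where the prior density is continuous and positive. So $\liminf n^{d/2}\int L_n\pi(r|\theta)\,dr>0$ almost surely.

Fubini's theorem and Fatou's lemma give $\liminf n^{d/2}S_n>0$ almost surely. With (A.4), the posterior mean of $(n^\gamma\Delta)^{p-1}$ tends to zero in probability. Markov's inequality finishes the proof. Q.E.D.

### A.6 Proof of Theorem 4.3

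*The numerator.* Suppose $\Delta>\epsilon$, and project the $Z_i$ on $(r-R)/\Delta$. Then $L_n$ is at most the scalar EL ratio of the projections at the value $\Delta$. If $T_n\le n\epsilon/2$, that ratio is either zero or has standardized argument $|t|\ge n\epsilon/(2T_n)$. Lemma A.1(a) and $L_n\le1$ therefore give

$$L_n\le C_\epsilon\min\{1,(T_n/n)^{2p}\}\quad\text{on }\{\Delta>\epsilon\}.$$

Put $Z_i'=Z_iI(|Z_i|\le n)$, and define $T_n'$ from these variables. Symmetrization and Khintchine's inequality give $E|\sum(Z_i'-EZ_i')|^{2p}\le CE(\sum|Z_i'|^2)^p$. Rosenthal's (1970) inequality states that independent nonnegative $\xi_i$ satisfy $E(\sum\xi_i)^p\le C\{\sum E\xi_i^p+(\sum E\xi_i)^p\}$. Hence

$$E(T_n')^{2p}\le C\big\{nE|Z'|^{2p}+(nE|Z'|^2)^p+(n|EZ'|)^{2p}\big\}.$$

Since $P(T_n\ne T_n')\le nP(|Z|>n)$, the quantity $n^{p-1}E\min\{1,(T_n/n)^{2p}\}$ is at most a constant times

$$E\big[|Z|^p\min(1,|Z|/n)^p\big]+n^{p-1}\big(E|Z'|^2/n\big)^p+n^{p-1}|EZ'|^{2p}.$$

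The first term is at most $m_p^p$ and tends to zero for each $\theta$. The other two tend to zero uniformly, because $E|Z'|^2/n=O(n^{-\min(1,p-1)})$ and $|EZ'|\le m_p^pn^{1-p}$. Dominated convergence gives

$$E\int_{\Delta>\epsilon}L_n\,d\pi=o(n^{1-p})=o(n^{-\kappa/2}).\tag{A.5}$$

*The denominator.* Let $\Gamma_n=\{\theta\in\Theta_0,\ \Delta\le n^{-1/2}\}$. Uniform integrability gives three facts:

- $\sup_{\Gamma_n}nE|r-\hat R|^2<\infty$.
- $\sup_{\Theta_0}E\|\hat\Sigma-\Sigma\|\to0$, by truncation and Chebyshev's inequality.
- $\sup_{\Theta_0}P(H>2x\sqrt n)\le x^{-2}\sup_{\Theta_0}E[|Z|^2I(|Z|>x\sqrt n)]\to0$ for each $x>0$.

By Lemma A.1(b), for each $\beta>0$ there is then $b>0$ such that $\sup_{\Gamma_n}P(L_n<b)\le\beta$ for large $n$. Thus $E\,\pi(\Gamma_n\cap\{L_n<b\})\le\beta\pi(\Gamma_n)$. By Markov's inequality and (4.1), with probability at least $1-2\beta$,

$$S_n\ge b\,\pi(\Gamma_n)/2\ge bc\,n^{-\kappa/2}/2.$$

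Combine this with (A.5) and let $\beta\downarrow0$. Q.E.D.

### A.7 Proof of Theorem 5.1

The upper bound is Theorem 3.2. The probability that two of $X_1',\dots,X_n'$ share a dyadic interval of length $2^{-n}$ is at most $n^22^{-n}$. So almost surely they lie in different intervals for all large $n$.

For such data, given $k=n$ and $a$, the prior law of $n\hat R$ is binomial with parameters $n$ and $a$. Keep only the actions with $k=n$ and $n\hat R=j=\lfloor n/2\rfloor$. By (2.2) and $S_n\le1$,

$$P_{EL}(\Delta>\epsilon|D)\ge\frac1{n(n+1)}\binom nj\frac{n^n}{j^j(n-j)^{n-j}}\iint_{|a-r|>\epsilon}(ar)^j\{(1-a)(1-r)\}^{n-j}\,da\,dr.$$

Restrict the integral to arbitrarily small squares around a point $(a,r)\in(0,1)^2$ with $|a-r|>\epsilon$. This shows that the lower limit of the $n$th root of the right side is at least $4\sqrt{a(1-a)r(1-r)}$. As $(a,r)\to((1-\epsilon)/2,(1+\epsilon)/2)$, that quantity tends to $1-\epsilon^2$. Q.E.D.

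### A.8 Proof of Theorem 5.2

(a) Since $\gamma<(p-1)/p$, we may enlarge $\epsilon_n$ and assume $n^{p-1}\epsilon_n^p\ge1$.

*Construction.* Let $W$ be uniform on $[0,1]$. The actions form finite blocks $k=1,2,\dots$. Block $k$ has prior mass $2^{-k}$, shared equally among its actions. Block 1 is a single action whose loss is uniformly distributed on $\{0,1\}^d$.

Put $n_1=1$. For $k\ge2$ we choose $n_k$ inductively, so large that

$$n_k\ge k2^kn_{k-1},\qquad n_k\ge6dk^3,\qquad 3d(k/n_k)^{1-1/p}\le k^{-2},$$

and that (A.7) below holds. Within block $k$, write $n=n_k$, $\epsilon=\epsilon_{n_k}$ and

$$M=n\epsilon/k^3,\qquad M'=(n/k)^{1/p},\qquad N=\lceil n^{p-1}\epsilon^p\rceil\le2n^{p-1}\epsilon^p.$$

Take disjoint intervals $B_1,\dots,B_d$ of length $k/n$, and cut $B_1$ into $N$ equal intervals $B_{1j}$. The $j$th action of the block has loss

$$\big(MI_{B_{1j}}-2\epsilon,\ M'I_{B_2},\ \dots,\ M'I_{B_d}\big).$$

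*The assumptions.* Apart from the constant shift $-2\epsilon$, each coordinate has $p$th moment at most one. So $\sup m_p<\infty$.

The unshifted losses of block $k$ have an envelope with mean at most $Mk/n+dM'k/n\le2/k^2$. Apply the strong law to the finitely many actions in the first $l$ blocks, and to the sum of the remaining envelopes. This gives $\limsup_n\sup_\theta|\hat R-R|\le4\sum_{k>l}k^{-2}$ for every $l$, which proves (5.1).

In block $k\ge2$, the first coordinate of $R$ is at most $\epsilon/k^2-2\epsilon<-\epsilon$. Hence $\Delta>\epsilon$ on this block for every $r\in[0,1]^d$. No risk lies on the boundary of the cube, so Condition 4.1 holds. Block 1 supplies the nondegeneracy required by Theorem 4.2.

*The posterior at sample size $n=n_k$.* Let $\mathcal E_k$ be the event that each of $B_1,\dots,B_d$ contains between 1 and $2k$ observations, and that no observation falls in the interval $B_1$ of any later block. Chebyshev's inequality and a union bound give

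$$P(\mathcal E_k^c)\le d/k+\sum_{l>k}n_kl/n_l\le d/k+2^{-k}.$$

On $\mathcal E_k$, choose $j$ such that $B_{1j}$ contains an observation. Let $\nu_1,\dots,\nu_d\in[1,2k]$ be the numbers of observations in $B_{1j},B_2,\dots,B_d$. Take any $x_1\in[2k^3,3k^3]$ and $x_2,\dots,x_d\in[2k,3k]$. Give weight $x_l/(n\nu_l)\ge1/n$ to each observation in the $l$th set, and spread the remaining weight equally over the other observations. These weights show that

$$L_n\ge(1-3dk^3/n)^n\ge e^{-6dk^3}\quad\text{at}\quad r=\Big(\frac{\epsilon x_1}{k^3}-2\epsilon,\ \frac{M'x_2}n,\ \dots,\ \frac{M'x_d}n\Big).$$

Such points fill a box inside $[0,1]^d$ of volume at least $\epsilon n^{-(d-1)(p-1)/p}$. The action has prior mass $2^{-k}/N$. With $b_k=2^{-k-1}e^{-6dk^3}$, block $k$ therefore contributes to $S_n$ at least

$$b_k\,\epsilon^{1-p}n^{-(p-1)(d+p-1)/p}=b_k(n^\gamma\epsilon)^{1-p}n^{-d/2}.\tag{A.6}$$

Later blocks contribute nothing on $\mathcal E_k$, because the first coordinate of every observed loss is negative. Earlier blocks contain finitely many bounded losses. By Lemma A.1(a) they contribute at most $C_kn^{-d/2}$, where $C_k$ does not depend on $n_k$. Since $n^\gamma\epsilon_n\to0$, we can choose $n_k$ with

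$$b_k(n_k^\gamma\epsilon_{n_k})^{1-p}\ge kC_k.\tag{A.7}$$

On $\mathcal E_k$, block $k$ then has posterior probability at least $k/(k+1)$. This proves (a).

(b) Use the same construction with $d=1$ and $\epsilon_n=1$. The proofs of (5.1) and of the first expression in (A.6) are valid for every $p>1$.

In block 1 only, give $r$ the density proportional to $|r-1/2|^{\kappa-1}$ on $[0,1]$. Then (4.1) holds with $\Theta_0$ equal to block 1. By Theorem 3.1(b), the contribution of this block to $S_n$ has mean at most a constant times $\int_0^\infty e^{-nx^2}x^{\kappa-1}dx=O(n^{-\kappa/2})$.

All other blocks have $\Delta>1$, and on $\mathcal E_k$ block $k$ contributes at least $b_kn_k^{1-p}$. In place of (A.7), require $b_kn_k^{1-p+\kappa/2}\ge k$, which is possible because $p<1+\kappa/2$. The posterior probability of block 1 then tends to zero in probability along $(n_k)$.

(c) Put $s_n=(R+1-\hat R)/(\max_i\rho_i-\hat R)$. Almost surely, $s_n$ is eventually positive and tends to zero. Give each observation weight $(1-s_n)/n$, and give the largest an additional weight $s_n$. This shows that $L_n(R+1)\ge(1-s_n)^n$. Hence there are constants $a_n\to0$ with $P(L_n(R+1)\ge e^{-na_n})\to1$.

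Let $r_k=Rk/(k+1)$. For $0<s\le1/(2r_k)$, the argument for (A.1) gives

$$EL_n(r_k)\le\big[E\{1+s(\rho_1-r_k)\}^{-1}\big]^n.$$

By dominated convergence, the expression in square brackets has right derivative $r_k-R<0$ at $s=0$. So $EL_n(r_k)\le e^{-n\beta_k}$ for some $\beta_k>0$ and all $n$. Give $r_k$ the prior mass

$$v_k=2^{-k-1}\min\Big\{1,\ \inf_{n\ge1}n^{-1}e^{n(\beta_k-a_n)}\Big\}>0,$$

and put the remaining mass, which is at least $1/2$, at $R+1$. Then $E\sum_kv_kL_n(r_k)\le e^{-na_n}/n$. The posterior odds against $r=R+1$ are therefore $O_P(1/n)$. Q.E.D.

## References

[1] CHEN, X., CHRISTENSEN, T. and TAMER, E. (2018). Monte Carlo confidence sets for identified sets. *Econometrica* **86** 1965–2018.

[2] CHERNOZHUKOV, V., HANSEN, C., KONG, L. and WANG, W. (2026). Plausible GMM: a quasi-Bayesian approach. cemmap working paper CWP07/26.

[3] CHERNOZHUKOV, V. and HONG, H. (2003). An MCMC approach to classical estimation. *Journal of Econometrics* **115** 293–346.

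[4] CHIB, S., SHIN, M. and SIMONI, A. (2018). Bayesian estimation and comparison of moment condition models. *Journal of the American Statistical Association* **113** 1656–1668.

[5] GUPTA, P., SETHI, A. and AGRAWAL, S. (2026). Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.

[6] JIANG, W. (2017). On limiting distribution of quasi-posteriors under partial identification. *Econometrics and Statistics* **3** 60–72.

[7] LIAO, Y. and JIANG, W. (2010). Bayesian analysis in moment inequality models. *The Annals of Statistics* **38** 275–316.

[8] LIAO, Y. and JIANG, W. (2011). Risk performance of classification decisions: a framework for posterior inference based on empirical likelihood. Manuscript.

[9] McALLESTER, D. (1999). Some PAC-Bayesian theorems. *Machine Learning* **37** 355–363.

[10] OWEN, A. (1990). Empirical likelihood ratio confidence regions. *The Annals of Statistics* **18** 90–120.

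[11] OWEN, A. (2013). Self-concordance for empirical likelihood. *Canadian Journal of Statistics* **41** 387–397.

[12] PYKE, R. and ROOT, D. (1968). On convergence in r-mean of normalized partial sums. *The Annals of Mathematical Statistics* **39** 379–381.

[13] ROSENTHAL, H. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* **8** 273–303.

[14] SCHWARTZ, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **4** 10–26.

[15] SEEGER, M. (2002). PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research* **3** 233–269.

[16] SERFLING, R. (1980). *Approximation Theorems of Mathematical Statistics.* Wiley, New York.

[17] SUEISHI, N. (2024). Large sample justifications for the Bayesian empirical likelihood. *Econometric Theory* **40** 926–956.

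[18] WALKER, S. and HJORT, N. (2001). On Bayesian consistency. *Journal of the Royal Statistical Society, Ser. B* **63** 811–821.

[19] ZHANG, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *The Annals of Statistics* **34** 2180–2210.

[20] ZHONG, X. and GHOSH, M. (2016). Higher-order properties of Bayesian empirical likelihood. *Electronic Journal of Statistics* **10** 3011–3044.
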